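\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\R{{\mathbb R}}
\def\HH{{\mathbb H}}
\def\Prob{\mathop{\mathsf{Prob}}}
\def\bE{\mathop{\mathbb E}}
\def\im{\mathop{\mathrm{Im}}}
\def\diag{\mathop{\mathrm{diag}}}
\def\ii{{\mathrm i}}
\def\cc{{\boldsymbol c}}
\def\Test{\mathsf{Test}}
\def\tr{^{\mathsf T}}

\begin{document}

\title{\bf Random shifts give relatively robust representations,
and a provably accurate variant of MRRR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
{\footnotesize {\bf Abstract.\quad}
The MRRR method for the symmetric tridiagonal eigenproblem needs indefinite
factorizations $T-\tau I=LDL\tr$ whose entries determine a given cluster of
eigenpairs to high relative accuracy. Its error analysis assumes that these
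can be found. We prove that, for every unreduced $T$ of order $n$ and every
cluster, a random shift near the cluster gives such a factorization, with
componentwise condition $O(n\log n)$, with probability at least $1/2$.
This order is optimal for the shifts considered, and success can be
certified with $O(n)$ operations. We deduce a randomized variant of MRRR that
is accurate on every input. In the standard model of arithmetic, with a single
unit roundoff $u\le cn^{-6}$, it computes any $m$ eigenpairs with an expected
number $O(mn\log n\log\frac1u)$ of operations. The normalized residuals and
the loss of orthogonality are always $O(un\log^4n\log\frac1u)$.}
\end{quote}

\section{Introduction}

Dense symmetric eigenproblems are usually reduced to tridiagonal ones. One of
the standard solvers for the latter is the method of {\em multiple relatively
robust representations} (MRRR) of I.~Dhillon and
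B.~Parlett~\cite{Dhillon,DP1,DP2}. It computes each eigenvector separately, at
linear cost, and never orthogonalizes. When it meets a cluster of eigenvalues
of $T$, it picks a shift $\tau$ near the cluster, factors $T-\tau I=LDL\tr$
by Gaussian elimination without pivoting, and continues with the pair $(L,D)$
in place of $T$. This works provided $(L,D)$ is a {\em relatively robust
representation}: small relative changes in its entries must cause small
relative changes in the shifted eigenvalues of the cluster, and
correspondingly small changes in their invariant subspaces.

For definite factorizations this property follows from the work of J.~Demmel
and W.~Kahan~\cite{DK}. But clusters generally lie inside the spectrum, where
$T-\tau I$ is indefinite and its factors may be huge. Relative condition
numbers for this case were derived in~\cite{PD,Parlett}, and in practice they
are usually found to be moderate for the eigenvalues near the shift. To our
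knowledge, however, it has not been proved that a suitable shift always
exists. The error analyses in~\cite{DP1,WL} take robustness as a hypothesis,
and implementations look for it with heuristic tests. Thus:
\begin{quote}
{\sl MRRR rests on an unstable elimination, which nearly always delivers the
well-conditioned factors that the method requires.}
\end{quote}

D.~Cheung and F.~Cucker~\cite{CC09,CC13} accounted for a puzzle of the same
kind, the accuracy of forward substitution. They showed that componentwise
condition numbers of sparse matrices are probably small after a random
perturbation of any given input, that is, in the sense of smoothed
analysis~\cite{ST}. Their proof bounds these numbers by sums of logarithmic
derivatives of determinants, each of which exceeds $\xi$ with probability
$O(1/\xi)$. It needs independent noise in all the nonzero entries. The factors
$L$ and $D$ have no such noise, since the only parameter at our disposal is
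$\tau$. Our first result shows that randomness in this one parameter is enough.
Throughout, $n\ge2$ and norms are Euclidean or spectral.

\begin{theorem}\label{thm:main}
Let $T$ be a real symmetric tridiagonal $n\times n$ matrix with nonzero
off-diagonal entries, $\bar\tau\in\R$ and $w>0$. Let $\tau$ be uniform in
$[\bar\tau-w,\bar\tau+w]$ and $T-\tau I=LDL\tr$. The number $\kappa$ defined
in~\eqref{eq:kappa}, which is computed from $L,D,w$ with $O(n)$ operations,
has the following properties.
\begin{itemize}
\item[(i)] For all $\xi\ge9$,
$$
 \Prob\{\kappa>\xi\}\le\frac{9n\ln\xi}{\xi},
 \qquad\mbox{and}\qquad \bE(\ln\kappa)\le\ln n+\ln\ln n+O(1).
$$
\item[(ii)] Let the entries of $D$ and the subdiagonal entries of $L$ undergo
relative changes of size at most $\eta$, where $\kappa\eta$ is below an
absolute constant. Then each eigenvalue of $LDL\tr$ in $[-4w,4w]$ moves by
$O(\kappa\eta w)$. The spectral projector of any set of consecutive such
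eigenvalues, at distance $g$ from the rest of the spectrum, moves by
$O(\kappa\eta(1+w/g))$.
\end{itemize}
\end{theorem}

The bounds do not depend on $\|T\|$, on element growth, or on the number of
eigenvalues near $\bar\tau$. In the language of MRRR they read as follows.

\begin{corollary}\label{cor:rrr}
With $T$ as above, consider a cluster of its eigenvalues contained in
$[\lambda,\lambda+w]$. At least half of the shifts
$\tau\in[\lambda-3w,\lambda-w]$ give a relatively robust representation for
it. Namely, if $\eta n\log n$ is below an absolute constant, relative changes
of size $\eta$ in $(L,D)$ cause relative changes $O(\eta n\log n)$ in the
shifted eigenvalues of the cluster, and changes $O(\eta n\log n/\min\{1,g/w\})$
in the projector of any consecutive subset with gap $g$. For all large odd $n$
there are $T,\lambda,w$ for which no shift in this interval achieves a smaller
order than $n\log n$.
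\end{corollary}

Here $g/w$ is, within a factor of four, the relative gap after the shift.
Two more obstacles separate this result from an unconditional algorithm.
First, the error bounds of MRRR are inversely proportional to the relative
gaps at which the spectrum is divided, and these gaps may all be of order
$1/n$. We remove this factor by also choosing the dividing points at random.
Second, very tight clusters can defeat the method, as shown by Dhillon,
Parlett and C.~V\"omel~\cite{DPV}, who proposed a random perturbation of the
first representation as a remedy. We also perturb, but only deep in the
computation, where a perturbation smaller than $u\|T\|$ can be resolved.

\begin{theorem}\label{thm:alg}
There is an absolute constant $c>0$ such that the following holds in the
standard model of floating-point arithmetic (without underflow or overflow)
with unit roundoff $u\le cn^{-6}$. Given any real symmetric tridiagonal
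$n\times n$ matrix $T$, with eigenvalues $\lambda_1\le\dots\le\lambda_n$, and
any $m$ indices, the randomized algorithm of Section~\ref{sec:alg} returns
pairs $(\hat\lambda_j,\hat x_j)$ for these indices such that
$$
 |\hat\lambda_j-\lambda_j|\le\varepsilon\|T\|,\qquad
 \|T\hat x_j-\hat\lambda_j\hat x_j\|\le\varepsilon\|T\|,\qquad
 |\hat x_i\tr\hat x_j-\delta_{ij}|\le\varepsilon,
$$
where $\varepsilon=O(un\log^4n\log\frac1u)$. These bounds hold for every
output. The expected number of operations is $O(mn\log n\log\frac1u)$.
\end{theorem}

The algorithm is built from the usual parts of MRRR: a tree of
representations, differential qd transforms, bisection and twisted
factorizations. Its rules for choosing shifts and clusters are new, so
Theorem~\ref{thm:alg} is not a statement about existing codes. The hypothesis
$u\le cn^{-6}$ is restrictive in double precision, and
Theorem~\ref{thm:main} does not need it. Comparable operation counts are
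available from a different method, divide and conquer with multipole
acceleration~\cite{GE}, and the reliability of MRRR can be improved by using
higher precision~\cite{PQB}. The point of Theorem~\ref{thm:alg} is that the
MRRR approach itself works on all matrices, in one precision, with an error
nearly linear in $n$.

\section{Preliminaries}

We write $X\lesssim Y$ for $X=O(Y)$ with an absolute constant. A quantity is
{\em small} if it is below a suitable absolute constant. We denote by $\HH$
the open upper half-plane and by $\chi_k$ the $k$th coordinate vector.
Eigenvalues are numbered increasingly.

\subsection{Representations}

After a diagonal similarity with entries $\pm1$, we may assume that
off-diagonal entries are positive. A {\em representation} is a list
$r=(q_1,e_1,\dots,e_{n-1},q_n)$ of nonzero reals with $q_ke_k>0$. It stands for
the tridiagonal matrix $M=M(r)$ with diagonal entries $q_k+e_{k-1}$, where
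$e_0=0$, and off-diagonal entries $b_k=\sqrt{q_ke_k}$. Thus $M=LDL\tr$ with
$D=\diag(q_k)$ and $e_k=q_kl_{k+1,k}^2$. An {\em $\eta$-perturbation} of $r$
multiplies each entry by a factor between $\exp(-\eta)$ and $\exp(\eta)$. Up
to a constant factor in $\eta$, this is the same as perturbing $L$ and $D$.

The pivots of $M-\diag(z_1,\dots,z_n)$ are $q_k-t_k$, where
\begin{equation}\label{eq:t}
 t_1=z_1,\qquad t_{k+1}=z_{k+1}+\frac{e_kt_k}{q_k-t_k}.
\end{equation}
This is the differential stationary qd transform, with variable shifts. For a
real matrix $S=\diag(s_k)$ and $z_k=z-s_k$ we write $t_k^S(z)$, and we omit $S$
when it is zero. The poles of $t_k^S$ are eigenvalues of the leading block of
order $k-1$ of $M+S$. For $z\in\HH$,
\begin{equation}\label{eq:im}
 \im t_{k+1}=\im z+|\beta_k|\im t_k,\qquad
 \beta_k:=\frac{q_ke_k}{(q_k-t_k)^2}.
\end{equation}
Elimination in $M-zI$ from the bottom gives, similarly,
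\begin{equation}\label{eq:p}
 p_n=-q_n,\qquad p_k=\frac{q_k(z+p_{k+1})}{e_k-(z+p_{k+1})}.
\end{equation}
Let $M_{<k}$ and $M_{>k}$ be the diagonal blocks before and after row $k$.
Then $e_{k-1}+t_k-z$ is $b_{k-1}^2$ times the last diagonal entry of
$(M_{<k}-zI)^{-1}$, and $q_k+p_k$ is $b_k^2$ times the first diagonal entry of
$(M_{>k}-zI)^{-1}$. In particular $\im p_k\ge0$. The resolvent
$R=R(z)=(M-zI)^{-1}$ satisfies
\begin{equation}\label{eq:R}
 R_{kk}=\frac{-1}{t_k+p_k},\qquad |R_{kk}|\le\frac1{\im t_k+\im p_k},
\end{equation}
and, with the last term absent for $k=n$,
\begin{equation}\label{eq:Rrec}
 R_{kk}=\frac1{q_k-t_k}+\beta_kR_{k+1,k+1}.
\end{equation}

\subsection{Componentwise condition numbers}

For an entry $a$ of $r$ let $M_a=a\,\partial M/\partial a$. The sensitivity of
the resolvent to componentwise perturbations is bounded by
$$
 N(r,z):=\sum_a\|R(z)M_aR(z)\|.
$$
Clearly $N(r,\bar z)=N(r,z)$, and the resolvent identity gives
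\begin{equation}\label{eq:compare}
 N(r,z')\le\big(1+|z-z'|\,\|R(z')\|\big)^2N(r,z).
\end{equation}
If $\|S\|\,\|R\|\le\frac12$, the resolvent of $M+S$ is
$R_S=(I+RS)^{-1}R=R(I+SR)^{-1}$, so that
\begin{equation}\label{eq:S}
 \sum_a\|R_SM_aR_S\|\le4N(r,z).
\end{equation}
We control $N$ through two numbers, both computable with $O(n)$ operations
from~\eqref{eq:t} and~\eqref{eq:Rrec}:
\begin{equation}\label{eq:kappa}
 \kappa(r,w):=\sum_{k=1}^n\frac{|t_k(\ii w)|}{\im t_k(\ii w)},\qquad
 \cc(r,z):=\sum_{k=1}^n\big(|t_k(z)|+|z|\big)|R_{kk}(z)|.
\end{equation}
Note that $\kappa\ge n$. The logarithmic derivatives of $\det(M-zI)$ with
respect to $\ln|e_{k-1}|$ and $\ln|q_k|$ are $(z-t_k)R_{kk}$ and
$1+t_kR_{kk}$. So $\cc$ plays here the role that the componentwise condition
number of the determinant plays in~\cite{CC13}.

\subsection{Finite precision}

Each arithmetic operation or square root has relative error at most $u$.
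Complex operations then have relative error $O(u)$~\cite[\S3.6]{Higham}. A
random draw returns a uniform real number from an interval, with relative
error at most $u$. Errors may be chosen by an adversary who knows all past
draws, but not the future ones.

To {\em shift} $r$ by real numbers $z_1,\dots,z_n$ is to run~\eqref{eq:t} and
return the representation $r^+$ with $q_k^+=q_k-t_k$ and $e_k^+=q_ke_k/q_k^+$.
When all $z_k$ equal $x$, the number of negative $q_k^+$ is the {\em count} at
$x$. The {\em twisted solve} at a real $z$ and an index $k$ computes
$\gamma_k=-(t_k+p_k)$ and the vector $v$ with $v_k=1$,
$$
 v_j=\frac{-b_jv_{j+1}}{q_j-t_j}\quad(j<k),\qquad
 v_{j+1}=\frac{-b_jv_j}{e_j-(z+p_{j+1})}\quad(j\ge k).
$$
In exact arithmetic $(M-zI)v=\gamma_k\chi_k$. A pivot $q_j-t_j$ or
$e_j-(z+p_{j+1})$ that evaluates to zero is replaced by $uq_j$ or $ue_j$,
respectively. The next lemma is the mixed error analysis of~\cite{DP2}. We
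recall the argument because our shifts vary with $k$.

\begin{lemma}\label{lem:mixed}
{\rm(a)} For the computed $r^+$ there are $O(u)$-perturbations $\tilde r$ of
$r$ and $\tilde r^+$ of $r^+$ with $M(\tilde r)-\diag(z_k)=M(\tilde r^+)$. In
particular, the count at $x$ is the number of eigenvalues below $x$ of some
such $M(\tilde r)$.

{\rm(b)} For each $k$ there is an $O(u)$-perturbation $r^{(k)}$ of $r$ such
that the computed $\gamma_k$ and $v_j$ agree with their exact values for
$r^{(k)}$ up to factors $1+O(u)$ and $1+O(nu)$, respectively.
\end{lemma}

\begin{proof}
Write the computed value of $t_k$ as $(1+\epsilon_k)t_k$, where $t_k$ now
denotes the sum in~\eqref{eq:t} before it is rounded. Divide $q_k$ by
$1+\epsilon_k$, and absorb the errors of the subtraction, product and quotient
in $e_k$. For these data~\eqref{eq:t} holds exactly, and the computed
$q_k^+,e_k^+$ are exact up to factors $1+O(u)$. Replacing a zero pivot amounts
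to multiplying $q_k$ by $1+u$. With Sylvester's law of inertia, this proves (a).

The same argument, with $q_k$ and $e_k$ interchanged, makes~\eqref{eq:p}
exact. Now $t_k$ involves only data with indices below $k$, whereas $p_k$
involves only the remaining data and is proportional to $q_k$. A last division
of $q_k$ by $1+\epsilon_k$ therefore gives the claim for $\gamma_k$. Each $v_j$
is a product of fewer than $n$ quotients with relative errors $O(u)$.
\end{proof}

\section{Preliminary results}

Let $\rho$ be the hyperbolic distance on $\HH$, with length element
$|dz|/\im z$. Its use for recurrences such as~\eqref{eq:t} is familiar in
spectral theory; see~\cite{FHS}. We need three standard facts.
\begin{itemize}
\item[(H1)] Holomorphic maps $\HH\to\HH$ do not increase $\rho$.
\item[(H2)] The functions $\ln\im t$ and $\ln(|t-a|/\im t)$, for $a\in\R$, are
$1$-Lipschitz for $\rho$. Also $|t-t'|\le(\exp\rho(t,t')-1)\im t$, and
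$\rho(t,t')\le2|t-t'|/\im t$ if $|t-t'|\le\frac12\im t$.
\item[(H3)] $\rho(t,t+s)\le|s|/\im t$ for real $s$, and
$\rho(x+\ii y,x+\ii y')=|\ln(y/y')|$.
\end{itemize}
They imply
\begin{equation}\label{eq:scale}
 \kappa(r,w')\le\kappa(r,w)\max\{w/w',w'/w\}.
\end{equation}

A {\em Pick function} will mean a real rational function with nonnegative
imaginary part on $\HH$. Such a function is a real constant plus a nonnegative
combination of $z$ and of functions $1/(\theta-z)$ with $\theta\in\R$. The
functions $t_k^S$, $p_k$ and $R_{kk}$ are examples. The Cauchy law with
parameter $\zeta\in\HH$ has density $\im\zeta/(\pi|x-\zeta|^2)$. Part (a) below
is classical~\cite{Letac}.

\begin{lemma}\label{lem:pick}
Let $f$ be a Pick function.
\begin{itemize}
\item[(a)] If $f$ is not constant and $\tau$ is Cauchy with parameter $\zeta$,
then $f(\tau)$ is Cauchy with parameter $f(\zeta)$.
\item[(b)] If $f$ has no pole within $y/2$ of $x\in\R$, then
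$|f(x+\ii y)-f(x)|\le3\im f(x+\ii y)$.
\item[(c)] If $\zeta=x_0+\ii w$ and $0<y\le w$, then
$$
 \frac1w\int_{x_0-w}^{x_0+w}|f(x+\ii y)-f(\zeta)|\,dx
 \lesssim\ln\Big(\frac{2w}y\Big)\im f(\zeta).
$$
\end{itemize}
\end{lemma}

\begin{proof}
For $s>0$ the function $\exp(\ii sf)$ is bounded and holomorphic on $\HH$.
Poisson's formula gives $\bE\exp(\ii sf(\tau))=\exp(\ii sf(\zeta))$, which
proves (a). Parts (b) and (c) are clear for $f(z)=z$, so it is enough to take
$f(z)=1/(\theta-z)$. Then
$$
 \frac{|f(z)-f(\zeta)|}{\im f(\zeta)}
 =\frac{|z-\zeta|}{\im\zeta}\,\frac{|\theta-\zeta|}{|\theta-z|}
 \le\frac{|z-\zeta|}{\im\zeta}\Big(1+\frac{|z-\zeta|}{|\theta-z|}\Big).
$$
For (b) put $z=x$ and $\zeta=x+\ii y$. For (c) put $z=x+\ii y$ and integrate.
\end{proof}

The next lemma is an elementary estimate of Minami's type~\cite{Minami}. A
deterministic counterpart is studied in~\cite{ZN}.

\begin{lemma}\label{lem:minami}
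Let $\Sigma=\diag(\sigma_k)$ have independent entries, uniform in
$[0,\sigma]$. For every $r$, $j$ and $g>0$, the eigenvalues of $M(r)+\Sigma$
satisfy $\Prob\{\lambda_{j+1}-\lambda_j\le g\}\le ng/\sigma$.
\end{lemma}

\begin{proof}
The eigenvalues are simple, and the derivatives
$\partial\lambda_j/\partial\sigma_k$ are nonnegative with sum $1$. Let $\mu_k$
be the $j$th eigenvalue after deletion of row and column $k$. It does not
depend on $\sigma_k$ and lies in $[\lambda_j,\lambda_{j+1}]$. Hence the
probability is at most
$$
 \sum_k\bE\Big(\frac{\partial\lambda_j}{\partial\sigma_k}\,
 \mathbf 1\{\mu_k-g\le\lambda_j\le\mu_k\}\Big).
$$
Integration in $\sigma_k$ bounds each term by $g/\sigma$.
\end{proof}

\section{The condition of a representation}

This section proves Theorem~\ref{thm:main}. A perturbation of $r$ may change
$M(r)$ enormously. The following inequality shows that it changes the
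resolvent very little.

\begin{proposition}\label{prop:N}
For $z\in\HH$ and $w>0$,
$$
 N(r,z)\le\frac{3n+2\cc(r,z)}{\im z}\qquad\mbox{and}\qquad
 N(r,\ii w)\le\frac{5\kappa(r,w)}w.
$$
\end{proposition}

\begin{proof}
For $a=e_{k-1}$ we have $M_a=\frac12(v\chi_k\tr+\chi_kv\tr)$ with
$v=b_{k-1}\chi_{k-1}+e_{k-1}\chi_k$. Let
$\phi=b_{k-1}(M_{<k}-zI)^{-1}\chi_{k-1}$, padded with zeros. Then
$(M-zI)\phi=b_{k-1}\chi_{k-1}+(e_{k-1}+t_k-z)\chi_k$, and therefore
$$
 Rv=\phi+(z-t_k)R\chi_k.
$$
The resolvent $G$ of any real symmetric matrix satisfies
$\|G\chi_j\|^2=\im G_{jj}/\im z$. Thus $\|\phi\|^2\le\im t_k/\im z$ and
$\|R\chi_k\|^2\le|R_{kk}|/\im z$. By~\eqref{eq:R},
$$
 \|RM_aR\|\le\|Rv\|\,\|R\chi_k\|\le\frac{1+|t_k-z|\,|R_{kk}|}{\im z}.
$$
For $a=q_k$ we take $v=b_k\chi_{k+1}+q_k\chi_k$ (with $b_n=0$) and use
$M_{>k}$. This gives $Rv=\phi-p_kR\chi_k$ with $\|\phi\|^2=\im p_k/\im z$.
Since $-p_kR_{kk}=1+t_kR_{kk}$, we obtain
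$\|RM_aR\|\le(2+|t_kR_{kk}|)/\im z$. Summation proves the first bound. For the
second, use that $|t_k-\ii w|\le|t_k|$, because $\im t_k\ge w$, together
with~\eqref{eq:R} and $n\le\kappa$.
\end{proof}

We next show that $\kappa$ and $\cc$ are themselves stable. An {\em
$\eta$-run} of~\eqref{eq:t} or~\eqref{eq:Rrec} is an evaluation with relative
errors $O(\eta)$ in the entries of $r$ and in the operations, and absolute
errors $O(\eta w)$ in the $z_k$. This covers both floating-point evaluation and
exact evaluation for a perturbed representation. Hats denote the results.

\begin{lemma}\label{lem:run}
Let $\kappa(r,w)\le K$, let $S$ be real diagonal with $\|S\|\le w/n$, and let
$z=x+\ii y$ with $|x|\le w$ and $0<y\le w$. Put $B=Kw/y$.
\begin{itemize}
\item[(a)] If $\eta B$ is small, every $\eta$-run satisfies
$\rho(\hat t_k,t_k^S(z))\lesssim\eta B$ for all $k$.
\item[(b)] If $S=0$ and $n\eta B$ is small, then
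$|\hat\cc-\cc(r,z)|\lesssim n\eta B^2$.
\end{itemize}
Conversely, let $r$ be arbitrary and $K\eta$ small. If an $\eta$-run at
$\ii w$ stays in $\HH$ and gives $\hat\kappa\le K$, then $\kappa(r,w)\le2K$.
\end{lemma}

\begin{proof}
The map $\varphi_k(t)=e_kt/(q_k-t)$ preserves $\HH$, since $q_ke_k>0$. By (H1),
(H3) and induction, $\rho(t_k^S(\ii w),t_k(\ii w))\le k/n$. Moreover,
$\rho(t_k^S(z),t_k^S(\ii w))\le1+\ln(w/y)$. Write $t_k=t_k^S(z)$ and
$\alpha_k=(|t_k|+w)/\im t_k$. Then (H2) yields $\sum_k\alpha_k\lesssim B$.

One step of the run can be written as
$$
 t'=\hat t_k(1+O(\eta)),\qquad t''=z_{k+1}+\varphi_k(t'),\qquad
 \hat t_{k+1}=t''+O(\eta(|t''|+w)).
$$
Let $\rho_k=\rho(\hat t_k,t_k)$ and suppose $\rho_k\le1$. By (H2), the first
operation moves the point by $O(\eta\alpha_k)$. By (H1),
$\rho(t'',t_{k+1})\le\rho(t',t_k)$. By (H2) again, the third operation moves
the point by $O(\eta\alpha_{k+1})$. Hence
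$\rho_{k+1}\le\rho_k+O(\eta(\alpha_k+\alpha_{k+1}))$, and
$\rho_1\lesssim\eta\alpha_1$. Part (a) follows by induction.

For the converse, note that $|t''|\ge w$ when $z=\ii w$. The two moves are then
$O(\eta|\hat t_k|/\im\hat t_k)$ and $O(\eta|\hat t_{k+1}|/\im\hat t_{k+1})$.
Thus $\rho_k\lesssim\eta K$, and (H2) applies.

For (b), we have $|q_k-t_k|\ge\im t_k$, so (a) shows that the pivots and the
$\beta_k$ are obtained with relative error $O(\eta B)$. By~\eqref{eq:im},
$|\beta_k|\im t_k\le\im t_{k+1}$. It follows from~\eqref{eq:R}
and~\eqref{eq:Rrec} that $d_k=|\hat R_{kk}-R_{kk}|\im t_k$ satisfies
$$
 d_k\le(1+O(\eta B))d_{k+1}+O(\eta B),\qquad d_{n+1}=0.
$$
So $d_k\lesssim n\eta B$, and the $k$th term of $\cc$ has error
$O(n\eta B\alpha_k)$. The final summation adds an error $O(n\eta B)$.
\end{proof}

Let $[\lambda]_\Lambda$ denote the point of $[-\Lambda,\Lambda]$ nearest to
$\lambda$.

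\begin{proposition}\label{prop:pert}
Let $\kappa(r,w)\le K$ and let $\tilde r$ be an $\eta$-perturbation of $r$,
with $K\eta$ small. Then $\kappa(\tilde r,w)\le2K$, and the following hold.
\begin{itemize}
\item[(a)] If $S$ is real diagonal, $\|S\|\le w/2$ and $\Lambda\ge w$, then for
all $j$
$$
 \big|[\lambda_j(M(\tilde r)+S)]_\Lambda-[\lambda_j(M(r)+S)]_\Lambda\big|
 \lesssim K\eta\Lambda^2/w.
$$
The same is true for the leading blocks of these matrices.
\item[(b)] The spectral projector of $M(r)$ for a set of consecutive eigenvalues
in $[-4w,4w]$, at distance $g$ from the others, changes by $O(K\eta(1+w/g))$.
\end{itemize}
\end{proposition}

\begin{proof}
Join $r$ to $\tilde r$ by a path, parametrized by $[0,1]$, along which the
logarithms of the moduli of the entries are affine. Lemma~\ref{lem:run}(a) and
(H2) give $\kappa\le2K$ along it. If $x$ is a unit eigenvector of $M+S$ for
$\lambda$, then $x\tr M_ax=(\lambda-\ii w)^2x\tr R_SM_aR_Sx$ at $z=\ii w$. By
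Proposition~\ref{prop:N} and~\eqref{eq:S}, the speed of $\lambda$ is at most
$40K\eta(\lambda^2+w^2)/w$. This proves (a) for the full matrix. A leading block
is represented by an initial part of $r$, whose $\kappa$ is a partial sum
in~\eqref{eq:kappa}.

For (b), let $g'=\min\{g,w\}$. We may assume that $K\eta w/g'$ is small, as the
claim is trivial otherwise. Enclose the set in a rectangle with horizontal
sides at heights $\pm w$ and vertical sides at distance $g'/2$ from the set. By
(a), eigenvalues stay at distance at least $g'/4$ from these sides along the
path. On the rectangle, \eqref{eq:compare} gives
$N\lesssim Kw/(g'+|\im z|)^2$. The contour integral for the projector therefore
has speed $O(K\eta w/g')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $r$ represent $T-\tau I$ (it exists almost surely) and let
$\kappa=\kappa(r,w)$. Part (ii) follows from Proposition~\ref{prop:pert}.

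Let $-f_k(z)$ be the $k$th pivot of $T-zI$. Then $f_k$ is a nonconstant Pick
function and $t_k(z)=f_k(\tau+z)-f_k(\tau)$. Put $\zeta=\bar\tau+\ii w$. Since
$\rho(\tau+\ii w,\zeta)\le1$, facts (H1) and (H2) show that the $k$th term
$X_k$ of $\kappa$ satisfies
$$
 X_k\le\exp(1)\,Y_k,\qquad Y_k:=\frac{|f_k(\zeta)-f_k(\tau)|}{\im f_k(\zeta)}.
$$
If $\tau$ were Cauchy with parameter $\zeta$, Lemma~\ref{lem:pick}(a) would give
$\Prob\{Y_k>s\}=\frac2\pi\arcsin\frac1s\le\frac1s$ for $s\ge1$. Our uniform
density is at most $\pi$ times this Cauchy density. Hence
$\Prob\{X_k>s\}\le9/s$ and, for $\xi\ge9$,
$$
 \Prob\{\kappa>\xi\}\le\frac1\xi\sum_k\bE\min\{X_k,\xi\}
 \le\frac{9n}\xi\Big(1+\ln\frac\xi9\Big)\le\frac{9n\ln\xi}\xi.
$$
Finally, $\bE(\ln\kappa)\le\ln\xi_0+9n(1+\ln\xi_0)/\xi_0$ for all $\xi_0\ge9$,
by integration of this tail. Take $\xi_0=9n\ln n$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rrr}]
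Apply Theorem~\ref{thm:main} with $\bar\tau=\lambda-2w$ and $\xi$ a large
multiple of $n\ln n$. The shifted cluster lies in $[w,4w]$, so the upper bounds
follow.

For the lower bound let $n$ be odd, and let $T$ have zero diagonal and unit
off-diagonal entries. Take its eigenvalue $\lambda=0$, and $w=8/n$. The unit
eigenvector has $x_k=0$ for even $k$ and $x_k^2=2/(n+1)$ for odd $k$. Write
$\tau=-2\sin\alpha$, so that $4/n\le\alpha\le19/n$. The leading minor of order
$k$ of $T-\tau I$ is $\sin((k+1)\psi)/\sin\psi$ with $\psi=\frac\pi2-\alpha$.
For odd $k\ge3$ and $a=e_{k-1}=1/q_{k-1}$ we get
$$
 |x\tr M_ax|=\frac{2|e_{k-1}|}{n+1}
 =\frac2{n+1}\,\frac{|\sin(k-1)\alpha|}{|\cos k\alpha|}.
$$
There are $\Omega(n)$ odd $k\le n$ with $k\alpha\in[\frac\pi4,\frac\pi2]$. For
the $j$th largest, $|\cos k\alpha|\le2j\alpha$, and the sine is at least
$\frac12$ when $n$ is large. Thus $\sum_a|x\tr M_ax|=\Omega(\log n)$. The
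relative condition number of the shifted eigenvalue is this sum divided by
$|\tau|\le24/n$.
\end{proof}

\section{Dividing the spectrum}

From now on $u\le cn^{-6}$, and we fix
$$
 \ell=\ln(2n),\qquad\nu=400n,\qquad K=C_1n\ell^2,\qquad K'=C_2K\ell^2.
$$
The constants $C_1,C_2$ are chosen large in the proof of
Proposition~\ref{prop:accept}, and $c$ is chosen last. In particular
$nuK^2\nu^2$ and $uK\nu^4$ are small, which implies every smallness condition
used below.

Given a representation $r$, a real $E\ne0$ and a real diagonal $S$, let
$\delta=|E|/\nu$ and let $Y$ be the set of powers of two in $[\delta/2,|E|]$.
The procedure $\Test(r,E,S)$ shifts $r$ by the numbers $E-s_k$ to obtain $r^+$.
It {\em accepts}, and returns $r^+$, if the following hold for the computed
quantities.
\begin{itemize}
\item[(T1)] The counts of $r$ at $E-4\delta$ and $E+4\delta$ agree.
\item[(T2)] $\sum_{y\in Y}\hat\cc(r,E+\ii y)\le K'$.
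\item[(T3)] $\sum_{y\in Y}\hat\kappa(r^+,y)\le K$, and these runs stay in $\HH$.
\end{itemize}
Its cost is $O(n\ell)$. We show that it usually accepts, and then that
acceptance makes $E$ a well-conditioned place to divide the spectrum.

\begin{proposition}\label{prop:accept}
Let $\kappa(r,w)\le4K$ and $\|S\|\le w/n$. Let $x$ be uniform in
$[w/3,2w/3]$, or in its negative, and let $E=x(1+O(u))$. With probability at
least $3/4$, $\Test(r,E,S)$ accepts whatever the rounding errors are.
\end{proposition}

\begin{proof}
We exclude four events, each of probability at most $1/16$ and each defined in
terms of $r$, $S$ and $x$ only. The set $Y$ is contained in the fixed set $Y_0$
of the $O(\ell)$ powers of two in $[w/(8\nu),w]$.

{\em Condition (T1).} Exclude the $x$ within $4w/\nu$ of an eigenvalue of
$M(r)$. They have probability at most $24n/\nu<1/16$. Since $4\delta\le3w/\nu$,
Lemma~\ref{lem:mixed}(a) and Proposition~\ref{prop:pert}(a) give (T1) for the
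other $x$.

{\em Condition (T2).} Fix $k$ and write $t_k(\ii w)=a+\ii b$. For real $\alpha$
put
$$
 F_\alpha=\frac{(t_k-\alpha)(p_k+\alpha)}{t_k+p_k}
 =(t_k-\alpha)+(t_k-\alpha)^2R_{kk}.
$$
This is a Pick function, because
$\im\frac{UV}{U+V}=(|V|^2\im U+|U|^2\im V)/|U+V|^2$. We have
$$
 t_kR_{kk}=aR_{kk}-\frac12+\frac{F_{a-b}-F_{a+b}}{4b}.
$$
At $\ii w$, \eqref{eq:R} gives $|R_{kk}|\le1/b\le1/w$ and $|F_{a\pm b}|\le4b$.
Apply Lemma~\ref{lem:pick}(c) to these three Pick functions. For $y\in Y_0$, the
$k$th term of $\cc(r,x+\ii y)$ then has mean $O(\ell(1+|a|/b))$. Consequently
$\bE\sum_{y\in Y_0}\cc(r,x+\ii y)\lesssim K\ell^2$. By Lemma~\ref{lem:run}(b),
each computed value differs from $\cc(r,x+\ii y)$ by $O(nuK^2\nu^2)$, hence by
at most $1$. For $C_2$ large, Markov's inequality gives (T2) outside a second
event.

{\em Condition (T3).} Let $\Delta=w/(8\nu n)$. The third event is that $x$ lies
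within $\Delta$ of an eigenvalue of a leading block of $M(r)+S$. Its probability
is at most $6n^2\Delta/w<1/16$. By Lemma~\ref{lem:mixed}(a),
$$
 M(\tilde r)+\tilde S-xI=M(\tilde r^+)
$$
with $\tilde S$ diagonal and $\|\tilde S-S\|\lesssim uw$. Fix $k$, let
$f=t_k^S$, and let $\tilde f$ be the same function for $\tilde r$ and $\tilde S$.
The $k$th term of $\kappa(\tilde r^+,y)$ is
$$
 Z=\frac{|\tilde f(x+\ii y)-\tilde f(x)|}{\im\tilde f(x+\ii y)}.
$$
Outside the third event, Proposition~\ref{prop:pert}(a) shows that $\tilde f$
has no pole within $\Delta/2$ of $x$. By Lemma~\ref{lem:pick}(b), the numerator
of $Z$ is at most
$$
 |\tilde f(x+\ii y)-\tilde f(x+\ii\Delta)|+3\im\tilde f(x+\ii\Delta).
$$
Since $uKw/\Delta$ is small, Lemma~\ref{lem:run}(a) gives
$\rho(\tilde f,f)\le1$ at both $x+\ii y$ and $x+\ii\Delta$. Cover the range of
$x$ by $O(w/y)$ fixed intervals of length $2y$. Let $x_0$ be the center of the
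one containing $x$, and let $\zeta=x_0+\ii y$. Then
$\rho(f(x+\ii y),f(\zeta))\le1$. Using (H2) and
$\im f(x+\ii\Delta)\le\im f(\zeta)+|f(x+\ii\Delta)-f(\zeta)|$, we obtain
$$
 Z\lesssim1+\frac{|f(x+\ii\Delta)-f(\zeta)|}{\im f(\zeta)}.
$$
The right-hand side does not involve the rounding errors. By
Lemma~\ref{lem:pick}(c), its mean is $O(\ell)$, with a constant independent of
$C_1$. Its sum over $k$ and $y\in Y_0$ has mean $O(n\ell^2)$. For $C_1$ large we
therefore have $\sum_{y\in Y_0}\kappa(\tilde r^+,y)\le K/3$ outside a fourth
event. The computations in (T3) are $u$-runs for $\tilde r^+$, so
Lemma~\ref{lem:run}(a) gives (T3).
\end{proof}

We say that $r$ is {\em anchored at scale $W$} if $\kappa(r,y)\le4K$ for
$W/(2\nu)\le y\le W$, and $M(r)$ has no eigenvalue in $[-2W/\nu,2W/\nu]$. Let
$J(r,E)$ be the set of indices of the eigenvalues of $M(r)$ between $0$ and $E$.

\begin{proposition}\label{prop:cut}
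Let $r$ be anchored at scale $W$, $W/(2\nu)\le|E|\le W$, $\delta=|E|/\nu$ and
$\|S\|\le\delta/4$. Suppose that $\Test(r,E,S)$ accepts.
\begin{itemize}
\item[(a)] $M(r)$ has no eigenvalue within $3\delta$ of $E$, the count in (T1)
is the number of its eigenvalues below $E$, and $r^+$ is anchored at scale $|E|$.
\item[(b)] Let $A=M(r)+S_1$ and $\tilde A=M(\tilde r)+S_2$, where $\tilde r$ is
an $O(u)$-perturbation of $r$, and $S_1,S_2$ are real diagonal, of norm at most
$\delta/2$, with $\|S_1-S_2\|\lesssim u|E|$. Then their spectral projectors
$P,\tilde P$ for the indices $J(r,E)$ satisfy
$$
 \|P-\tilde P\|\lesssim uK',\qquad\|AP-\tilde A\tilde P\|\lesssim uK'|E|.
$$
\end{itemize}
\end{proposition}

\begin{proof}
The first two claims in (a) follow from (T1), Lemma~\ref{lem:mixed}(a) and
Proposition~\ref{prop:pert}(a) with $w=|E|$. The bound on $\kappa(r^+,y)$ follows
from (T3), the converse part of Lemma~\ref{lem:run} and~\eqref{eq:scale}. In
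passing from $M(r)-EI$ to $M(r^+)$, eigenvalues near zero move by at most
$\|S\|+O(uK|E|)<\delta$. This completes (a).

For (b), let $\Gamma$ be the rectangle with vertical sides through $0$ and $E$
and horizontal sides at heights $\pm|E|$. Let $r'$ be any representation on the
path from $r$ to $\tilde r$. By Proposition~\ref{prop:pert}(a), the spectrum of
$M(r')$ is at distance at least $\delta$ from $E$ and at least $W/\nu\ge\delta$
from $0$. We claim that
\begin{equation}\label{eq:contour}
 \int_\Gamma N(r',z)\,|dz|\lesssim K'.
\end{equation}
We use Proposition~\ref{prop:N} and~\eqref{eq:compare} on the upper half of
$\Gamma$. On the side through $E$, compare each point with $E+\ii y$ for the
nearest $y\in Y$. For points below $\min Y\le\delta$ this comparison uses the
distance $\delta$ to the spectrum. The contribution of this side is
$O(\sum_{y\in Y}(n+\cc(r',E+\ii y)))$, which is $O(K')$ by (T2) and
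Lemma~\ref{lem:run}(b). On the side through $0$ we have $N(r',\ii y)\lesssim K/y$
for $y\ge W/\nu$, and $N(r',\ii y)\lesssim K\nu/W$ below this height. This side
contributes $O(K\ell)$. On the top side, comparison with $\ii|E|$ gives
$N\lesssim K/|E|$. This proves~\eqref{eq:contour}.

On $\Gamma$ we have $\|R\|\le1/\delta$. By~\eqref{eq:S} and~\eqref{eq:contour},
the norm of the difference of the resolvents of $M(r)+S_1$ and
$M(\tilde r)+S_1$ has integral $O(uK')$ over $\Gamma$. Replacing $S_1$ by $S_2$
adds
$$
 O\Big(u|E|\int_\Gamma\frac{|dz|}{(\delta+|\im z|)^2}\Big)=O(u\nu).
$$
No eigenvalue crosses $\Gamma$ during these changes. Both bounds now follow from
Cauchy's formula, applied to the functions $1$ and $z$.
\end{proof}

\section{On the accuracy of MRRR with random shifts}\label{sec:alg}

\subsection{The algorithm}

We may assume $T\ne0$. Scale it so that $\frac14\le\|T\|\le1$, replace zero
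off-diagonal entries by $u$, and make the others positive. Gaussian elimination
on the positive definite matrix $T+2I$ gives a representation $r_0$ with
$\|M(r_0)-T-2I\|\lesssim u$. The eigenvalues of $M(r_0)$ and of its leading
blocks lie in $[\frac12,\frac72]$. By Lemma~\ref{lem:pick}(b),
$\kappa(r_0,y)\le3n$ for $y\le1$. By~\eqref{eq:scale}, $r_0$ is anchored at
scale $12$.

A {\em node} is a triple $(r,E,r^+)$ coming from an accepted call
$\Test(r,E,S)$. Its {\em length} is $|E|$. Its indices are $J(r,E)$, and they are
read off from (T1) and the signs of the $q_k$. To {\em split} the node, draw
$\theta\in[\frac13,\frac23]$ and call
$$
 \Test(r,\theta E,\cdot)\qquad\mbox{and}\qquad\Test(r^+,(\theta-1)E,\cdot),
$$
repeating with a new $\theta$ until both accept. They give the {\em near child}
and the {\em far child}, respectively. A child without any requested index is
discarded. Put
$$
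 \sigma=\frac u{40\nu^2},\qquad g=\frac\sigma{\nu^2},\qquad w_0=\frac g\nu.
$$
\begin{enumerate}
\item Draw $E\in[4,8]$ until $\Test(r_0,E,0)$ accepts. This gives the root.
Split nodes, always with $S=0$, as long as their length exceeds $u$. Call the
representations obtained so far {\em plain}.
\item Draw $\Sigma$ as in Lemma~\ref{lem:minami}. Split nodes as long as their
length exceeds $w_0$. Use $S=\Sigma$ when the representation tested is plain, and
$S=0$ otherwise.
\item At each leaf $(r,E,r^+)$ check that the counts of $r$ at $\pm g/4$ differ
by one. If this fails at some leaf, start again from Step~1.
\item At each leaf, with index $j$, approximate $\lambda_j(M(r))$ by $\hat\mu$,
using $O(\log\frac1u)$ steps of bisection in $[-2w_0,2w_0]$. Compute all
$\gamma_k$ at $\hat\mu$, and do the twisted solve at an index minimizing
$|\gamma_k|$. Normalize the result to obtain $\hat x_j$. Let $\hat\lambda_j$ be
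$\hat\mu-2$ plus the sum of the $E$ at those ancestors where the path to the leaf
takes the far child.
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:alg}}

{\em The tree.} The length of a child is between $\frac14$ and $\frac34$ of that
of its parent. So the depth is $h=O(\log\frac1u)$, and leaves have length in
$[w_0/4,w_0]$.

We check inductively that Propositions~\ref{prop:accept} and~\ref{prop:cut} apply
to every call. Suppose $(r,E,r^+)$ is split and $r$ is anchored at scale
$W\ge|E|$. Since $J(r,E)$ is not empty, $|E|\ge2W/\nu$, and the near child has
length at least $W/(2\nu)$. The far child uses $r^+$, which is anchored at scale
$|E|$. Plain representations are anchored at scales at least $u/4$. A call on one
of them therefore has length at least $u/(8\nu)$, and its $\delta$ satisfies
$\|\Sigma\|\le\delta/4$. All the hypotheses follow. In particular, each trial in
a split succeeds with probability at least $1/2$, given the past.

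Let $S_r=\Sigma$ if $r$ is plain and $S_r=0$ otherwise, and put
$A(r)=M(r)+S_r$. Thus $A(r)$ includes $\Sigma$ whether or not the algorithm has
added it yet. At every node, Lemma~\ref{lem:mixed}(a) gives
\begin{equation}\label{eq:link}
 M(\tilde r)+S_r+F-EI=M(\tilde r^+)+S_{r^+},
\end{equation}
where the diagonal matrix $F$, of norm $O(u|E|)$, accounts for rounding
$E-s_k$. By Proposition~\ref{prop:pert}(a), for all $j$ and $\Lambda\ge|E|$,
\begin{equation}\label{eq:eig}
 \big|[\lambda_j(A(r))-E]_\Lambda-[\lambda_j(A(r^+))]_\Lambda\big|
 \lesssim uK\Lambda^2/|E|.
\end{equation}
The eigenvalues of $A(r)$ between $0$ and $E$ are those with indices in
$J(r,E)$. At a split, the spectrum of $A(r)$ is at distance at least
$|E|/(4\nu)$ from both $\theta E$ and $E$. As $uK\nu$ is small, \eqref{eq:eig}
shows that the index sets of the two children partition that of the parent. The
root has all $n$ indices.

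\medskip\noindent{\em Cost.} Each level retains at most $m$ nodes. One pass
through the algorithm therefore has expected cost $O(mhn\ell)$. It remains to show
that Step~3 succeeds with probability at least $1/2$.

For a requested index $j$, let $(r,E,r^+)$ be the node containing it at the end of
Step~1. This node is fixed before $\Sigma$ is drawn. By Lemma~\ref{lem:minami},
with probability at least $1-2n^2g/\sigma>1/2$, each such $\lambda_j(A(r))$ is at
distance at least $g-2u\sigma$ from its neighbors. The term $2u\sigma$ allows for
the rounding of $\Sigma$.

Follow $j$ down to its leaf. The representation changes only on passing to a far
child. By~\eqref{eq:eig} with $\Lambda=g+2|E|$, such a passage decreases the
minimum of $g$ and this distance by $O(uK(|E|+g^2/|E|))$. The lengths involved
decrease geometrically and lie between $w_0=g/\nu$ and $u=40\nu^4g$. So the total
decrease is $O(uK\nu^4g)$, and the distance at the leaf is at least $g/2$. At a
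leaf, Proposition~\ref{prop:pert}(a) shows that $O(u)$-perturbations change the
numbers $[\lambda_i]_g$ by $O(uK\nu g)$. Hence the check in Step~3 succeeds.

The rest of the proof is deterministic and uses only that all checks were passed.

\medskip\noindent{\em Leaves.} The representation $r$ of a leaf is not plain,
because $w_0<u/(8\nu)$. So $A(r)=M(r)$. By Step~3 and the estimate just used, the
leaf has a single index $j$. Moreover, for every $O(u)$-perturbation of $r$, the
$j$th eigenvalue is within $O(uKw_0)$ of $\hat\mu$, and all the others are at
distance at least $g/6$ from $\hat\mu$.

Let $x$ be the $j$th unit eigenvector of $M(r)$, and choose $k$ with
$x_k^2\ge1/n$. Let $(\lambda',x')$ be the $j$th eigenpair for the representation
$r^{(k)}$ of Lemma~\ref{lem:mixed}(b), and let $\gamma_k,v$ be its exact twisted
solve. By Proposition~\ref{prop:pert}(b), $x'$ is within $O(uK)$ of $\pm x$, so
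$(x'_k)^2\ge1/(4n)$. From $(M(r^{(k)})-\hat\mu I)v=\gamma_k\chi_k$ we see that
$(\lambda'-\hat\mu)\,v\tr x'=\gamma_kx'_k$, and that the component of $v$
orthogonal to $x'$ has norm at most $6|\gamma_k|/g$. Since $v_k=1$,
$$
 |\gamma_k|(x'_k)^2\le|\lambda'-\hat\mu|\,(1+6|\gamma_k|/g).
$$
It follows that $|\gamma_k|\lesssim nuKw_0\le uKg$. The same bound then holds at
the index selected in Step~4. The exact vector for that index has norm at least
$1$, so it makes an angle $O(uK)$ with the $j$th eigenvector of its own perturbed
representation. By Lemma~\ref{lem:mixed}(b) and Proposition~\ref{prop:pert}(b),
$\hat x_j$ is within $O(uK)$ of $\pm x$.

\medskip\noindent{\em Orthogonality.} At a node $(r,E,r^+)$ let $P$ be the
spectral projector of $A(r)$ for $J(r,E)$. Let $P_1$ and $P_2$ be the
corresponding projectors of the near and far children, discarded or not. Then
$Q=P-P_1$ is a spectral projector of $A(r)$ orthogonal to $P_1$. Apply
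Proposition~\ref{prop:cut}(b) to the node and to its near child, with the matrix
$M(\tilde r)+S_r+F$ of~\eqref{eq:link} as $\tilde A$, and subtract. Then apply it
to the far child, with the right-hand side of~\eqref{eq:link} as $\tilde A$. This
gives
\begin{equation}\label{eq:step}
 \|Q-P_2\|\lesssim uK',\qquad
 \|(A(r)-EI)Q-A(r^+)P_2\|\lesssim uK'|E|.
\end{equation}
Each step from a leaf towards the root therefore adds $O(uK')$ to
$\|(I-P)\hat x_j\|$, and this norm is $O(huK')$ at every ancestor. Consider the
last common ancestor of two leaves. One of their vectors is within $O(huK')$ of
the range of $P_1$, and the other is as close to the range of $Q$. Hence
$|\hat x_i\tr\hat x_j|\lesssim huK'$ for $i\ne j$. Also
$\|\hat x_j\|^2=1+O(nu)$.

\medskip\noindent{\em Residuals and eigenvalues.} Fix a leaf, with index $j$.
Define $\mu$ along its path by $\mu=\hat\mu$ at the leaf, adding the parent's $E$
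on each ascent from a far child. Then $|\mu|\lesssim|E|$ at every node of the
path. Put
$$
 \omega=\|(A(r)-\mu I)P\hat x_j\|.
$$
At the leaf, $\omega\lesssim w_0$. At an ancestor write $P=P_1+Q$, and note that
$\|(A(r)-\mu I)P\|\lesssim|E|$. If the path takes the near child, the part $P_1$
contributes that child's $\omega$, and $\|Q\hat x_j\|\lesssim huK'$. If it takes
the far child, then by~\eqref{eq:step} the part $Q$ contributes that child's
$\omega$ plus $O(uK'|E|)$, and $\|P_1\hat x_j\|\lesssim huK'$. In both cases
$\omega$ increases by $O(huK'|E|)$. The lengths along the path have sum $O(1)$, so
$\omega\lesssim huK'$ at the root.

At the root $P=I$ and $\|A(r_0)-T-2I\|\lesssim u$, while
$\hat\lambda_j=\mu-2+O(hu)$. This proves
$\|T\hat x_j-\hat\lambda_j\hat x_j\|\lesssim huK'$. Summing~\eqref{eq:eig} along
the path, with $\Lambda=2|E|$, gives
$|\hat\lambda_j-\lambda_j|\lesssim u(K+h)$. Since
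$huK'=O(un\log^4n\log\frac1u)$, the theorem follows.\qed

\end{document}
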